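# A Polynomial-Time Approximation Scheme for State-Output Risk-Constrained Control of Partially Observed Linear Systems with Regular Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Linear Quadratic (LQ) control of a partially observed system under bounds on the predictive variance of its state and output. For non-Gaussian noise, the known optimal policies either leave the estimation error out of the risk or involve a Riccati recursion with nested conditional expectations. Both kinds require the exact nonlinear filter. We give an approximation scheme that keeps the estimation error in the risk and needs no exact filter. The plant is fixed, stabilizable and observable, and the LQ weights are positive definite. The noise has a bounded, $L^1$-Hölder density and a finite moment whose order depends only on the state dimension. For strictly feasible constraints and horizon $N$, an off-line computation of $N\,\mathrm{poly}(1/\delta)$ real operations returns a deterministic output-feedback controller. With probability at least $1-\delta$, this controller satisfies both constraints, and its cost per stage is within $\delta$ of the optimum over all causal policies. It uses $\mathrm{poly}(1/\delta)$ operations per step, independently of $N$. The degrees of the polynomials depend on the problem data.

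## 1 Introduction

A controller with a small expected cost can still allow large fluctuations. Predictive variance, introduced into LQ control in [1], measures them by comparing each stage penalty with its one-step prediction. Under full observation, it leads to an explicit affine controller even when the noise is skewed or heavy-tailed.

Partial observation makes the problem much harder. Tsiamis, Kalogerias, Ribeiro and Pappas [2] condition the prediction on the observed outputs. Their optimal policy solves a *filtered Riccati equation*, whose coefficients are conditional moments of the estimation error. They evaluate it for full observation and for Gaussian noise. Koumpis, Tsiamis and Kalogerias [3] add an output constraint and condition the prediction on the hidden state, which removes the estimation error from the risk. Their main result [3, Theorem 2] gives an optimal Lagrangian policy that is affine in the minimum mean square error (mmse) estimate, with gains computed off-line. They regard the problem that retains the estimation error as intractable, and they leave aside the computation of the mmse estimate.

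We overcome both obstacles under Assumptions 1 and 2 below. These ask for a stabilizable and observable plant, positive definite LQ weights, and noise with a regular density and sufficiently many moments. Our contributions are as follows.

**Risk with estimation error.** Each constraint may be conditioned either on the outputs or on the hidden state, so the risks of both [2] and [3] are covered. Section 4 shows that every policy of [3] can exceed an attainable output-conditioned risk level by an arbitrarily large factor.

**Polynomial time without an exact filter.** For fixed multipliers, we approximate the optimal policy to accuracy $\delta$ per stage with $\mathrm{poly}(1/\delta)$ operations per step, independently of the horizon (Theorem 1). This count includes the filter.

**Feasibility and stability.** Under Slater's condition, we compute with high probability a $\delta$-optimal controller that violates neither constraint (Theorem 2). Its closed-loop moments are bounded uniformly in the horizon.

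**Heavy tails.** The required number of moments depends only on the state dimension. The random Riccati weights may therefore be unbounded, with polynomial tails. For the Lagrangian problem of [3], four moments and the density condition suffice (Proposition 2).

The structural theorem of [3] needs no density, observability or higher moments. We use these additional assumptions to obtain computational guarantees. The bounds concern a fixed plant and are not claimed to be polynomial in its dimension.

**Related work.** Predictive variance has been extended to average cost [4], ergodic criteria [5] and temporally coupled states [6], all with state feedback. To our knowledge, no polynomial-time guarantee was known for the partially observed, non-Gaussian problems of [2, 3].

Given an exact simulator, sparse sampling [7] and on-the-fly gradient methods [8] have horizon-independent complexity bounds that are superpolynomial in the accuracy. Polynomial bounds are known for discounted problems with finitely many actions [9, 10]. Quasi-polynomial planning is possible in finite observable partially observed Markov decision processes [11]. Our problem is undiscounted, has continuous actions and unbounded weights, and comes with no conditional simulator.

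Several of our ideas have precedents. Recursive calls at roughly the square root of the target accuracy come from Grill et al. [9]. We combine them with the quadratic convergence of policy iteration [12] and with sampled value iteration [7]. The last step of our decay estimate is a summability argument in the style of Datko [13]. Relative entropy and observability have been used to control prediction errors in [14, 15, 16]. The new technical steps are a weighted decay estimate for the filtered Riccati equation and a continuation argument in the level at which its coefficients are truncated. Together they keep the running time polynomial under polynomial tails.

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|x\|_Q^2=x^\top Qx$. The projection onto the positive semidefinite cone is $[\cdot]_+$. The letter $c$ denotes constants that depend on the problem data, but not on the horizon, time, accuracy or truncation level. The letter $a$ denotes constants that depend only on the state dimension. Both may change from line to line. We take $\delta\in(0,1/2)$ and write $\mathrm{poly}(1/\delta)$ for $c\delta^{-c}$.

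## 2 Risk-constrained LQ formulation with estimation error

Consider the system
$$x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad y_t=Cx_t+\epsilon_t, \tag{1}$$
with $x_t\in\mathbb R^n$, $y_t\in\mathbb R^q$ and a known initial state $x_0$. The vectors $\eta_t=(w_t,\epsilon_t)$, $t\ge1$, are i.i.d. with mean $(\bar w,\bar\epsilon)$. Their two components may be dependent. Put
$$\mathscr F_t=\sigma(y_{1:t}),\qquad \overline{\mathscr F}_t=\sigma(y_{1:t},x_{0:t}),\qquad \mathbb E_t=\mathbb E[\,\cdot\mid\mathscr F_t],$$
with $\mathscr F_t$ trivial for $t\le0$. A policy is admissible if $u_t\in\mathcal L_2(\mathscr F_t)$ for every $t$.

Let each of the filtrations $\mathscr G^s,\mathscr G^o$ be either $\mathscr F$ or $\overline{\mathscr F}$. Given $Q_s,Q_o\succeq0$, define the per-stage cost and risks
$$\begin{aligned}
J_0(u)&=\frac1N\sum_{t=0}^{N-1}\mathbb E\big[\|x_{t+1}\|_Q^2+\|u_t\|_R^2\big],\\
J_s(u)&=\frac1N\sum_{t=1}^{N}\mathbb E\big[\|x_t\|_{Q_s}^2-\mathbb E(\|x_t\|_{Q_s}^2\mid\mathscr G^s_{t-1})\big]^2,\\
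J_o(u)&=\frac1N\sum_{t=1}^{N}\mathbb E\big[\|y_t\|_{Q_o}^2-\mathbb E(\|y_t\|_{Q_o}^2\mid\mathscr G^o_{t-1})\big]^2 .
\end{aligned}\tag{2}$$
For risk levels $\ell=(\ell_s,\ell_o)$, the problem is
$$J^*(\ell)=\inf\{J_0(u):\ u\text{ admissible},\ J_s(u)\le\ell_s,\ J_o(u)\le\ell_o\}. \tag{3}$$
Up to normalization, $\mathscr G^s=\mathscr G^o=\overline{\mathscr F}$ gives the problem of [3], and $\mathscr G^s=\mathscr F$ gives the state risk of [2].

**Assumption 1 (System).** $(A,B)$ is stabilizable, $(A,C)$ is observable, $R\succ0$, and $Q\succeq q_0I$ for some $q_0>0$.

**Assumption 2 (Noise).**

(a) $\eta_1$ has a bounded density $f$, and $\int|f(\cdot+h)-f|\le c\|h\|^\gamma$ for some $\gamma\in(0,1]$ and all $h$.

(b) $\mathbb E\|\eta_1\|^{p}<\infty$, where $p=p(n)$ is a sufficiently large number depending only on $n$ (see Section 6.3).

Examples include finite mixtures of nondegenerate Gaussians, uniform laws on convex bodies, and Student laws with more than $p(n)$ degrees of freedom.

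We count operations in real arithmetic. Rounding, an operation on matrices of fixed size (including $[\cdot]_+$), a uniform random draw and a draw of $\eta_1$ each have unit cost. The moments of $\eta_1$ up to order four are given. Sample sizes and grid sizes are set using constants that depend on the data.

## 3 Near-Optimal Risk-Averse Controllers

We first express (3) through residuals that do not depend on the policy. We then identify the minimizer of the Lagrangian, evaluate it in polynomial time, and enforce the constraints. The longer proofs are in the Appendix.

Choose $K^\circ$ and $\rho_0\in(0,1)$ with $\|(A+BK^\circ)^j\|\le c\rho_0^j$. Choose $L$ so that $(I-LC)A$ is nilpotent. Such an $L$ exists by pole placement, because the unobservable subspace of $(A,CA)$ is $\ker A$. Starting from $\xi_{-1}=0$ and $d_0=Ax_0+\bar w$, define
$$\xi_t=A\xi_{t-1}+Bu_t+d_t,\qquad r_{t+1}=y_{t+1}-C\xi_t-\bar\epsilon,\qquad d_{t+1}=ALr_{t+1}+\bar w. \tag{4}$$
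Thus $\xi_t$ is a dead-beat prediction of $x_{t+1}$. Let $z_0=x_0$, $z_t=\xi_{t-1}+Lr_t$ and $e_t=x_t-z_t$, and put $\nu=n+1$.

**Proposition 1 (Quadratic Reformulation).** *Suppose that $(A,C)$ is observable and $\mathbb E\|\eta_1\|^4<\infty$.*

1. *The process $(e_t,r_t)$ does not depend on the policy, and $\mathscr F_t=\sigma(r_{1:t})$. The family $(e_j,r_j)_{j\ge t}$ is independent of $\mathscr F_{t-\nu}$.*
2. *There is a fixed linear function $\chi_t$ of $r_{t+1:t+n}$ such that $\chi_t-Ae_t$ is a fixed linear function of the centered noises at times $t+1,\dots,t+n$.*
3. *Let $m_t$ collect the $\mathscr F_t$-conditional moments of $\chi_t$ of orders one to four. For $i\in\{0,s,o\}$,*
$$J_i(u)=\frac1N\sum_{t=0}^{N-1}\mathbb E\Big[\mathbf 1_{\{i=0\}}\|u_t\|_R^2+\|(\xi_t,1)\|^2_{\Theta^i_t}\Big],\qquad \Theta_t^i=\Psi^i(m_t)\succeq0. \tag{5}$$
*Each $\Psi^i$ is a known symmetric matrix polynomial of degree at most two. The upper-left $n\times n$ block of $\Theta^0_t$ is $Q$.*

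We may therefore identify policies with square-integrable processes adapted to the residuals. On this linear space, each $J_i$ is convex.

### 3.1 Lagrangian relaxation

Fix $\bar\mu<\infty$ and $\mu=(\mu_s,\mu_o)\in[0,\bar\mu]^2$. All constants below are uniform over this box. Write
$$\Theta_t=\Theta^0_t+\mu_s\Theta^s_t+\mu_o\Theta^o_t=\begin{pmatrix}\Lambda_t&\lambda_t\\ \lambda_t^\top&*\end{pmatrix},$$
so that $\Lambda_t\succeq Q$. For $P\succeq0$, let
$$\mathcal R(P)=P-PB(R+B^\top PB)^{-1}B^\top P,\qquad K(P)=-(R+B^\top PB)^{-1}B^\top PA .$$
The next lemma is the filtered Riccati characterization of [2], written for two constraints in the coordinates (4).

**Lemma 1 (Optimal Lagrangian Policy).** *Under Assumptions 1 and 2(b), set $P_N=0$, $b_N=0$, $G_t=R+B^\top P_tB$, $K_t=K(P_t)$, and*
$$\begin{aligned}
P_t&=\Lambda_t+\mathbb E_t\big[A^\top\mathcal R(P_{t+1})A\big],\\
b_t&=\lambda_t+\mathbb E_t\big[(A+BK_{t+1})^\top(P_{t+1}d_{t+1}+b_{t+1})\big].
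\end{aligned}\tag{6}$$
*The unique minimizer $u^*=u^*(\mu)$ of $J_0+\mu_sJ_s+\mu_oJ_o$ is*
$$u_t^*=K_t\xi_{t-1}+k_t,\qquad k_t=-G_t^{-1}B^\top(P_td_t+b_t).$$

### 3.2 Implementable risk-averse control policies

Our controllers have the form
$$u_t=K^\circ\xi_{t-1}+v_t, \tag{7}$$
where $v_t$ is a function of the residuals.

**Theorem 1 (Polynomial-Time Risk-Averse Controls).** *Let Assumptions 1 and 2 hold, with any choice of $\mathscr G^s,\mathscr G^o$. For every $N$, $\delta$ and $\mu\in[0,\bar\mu]^2$, a randomized off-line computation of cost $\mathrm{poly}(1/\delta)$ returns a deterministic controller (7). Its memory, its cost per step and $\|v_t\|$ are at most $\mathrm{poly}(1/\delta)$, independently of $N$. With probability at least $1-\delta$ over the off-line computation,*
$$\max_{i\in\{0,s,o\}}|J_i(u)-J_i(u^*(\mu))|\le\delta,\qquad \frac1N\sum_{t=0}^{N-1}\mathbb E\|u_t-u_t^*(\mu)\|^2\le\delta .$$

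To describe the controller, let $\Phi_{j,t}=(A+BK_t)\cdots(A+BK_{j+1})$, with $\Phi_{t,t}=I$. In the form (7), the optimal policy corresponds to
$$v_t^*=k_t+(K_t-K^\circ)\sum_{j=0}^{t-1}\Phi_{j,t-1}(d_j+Bk_j). \tag{8}$$
The controller keeps the last $O(\log(1/\delta))$ terms, estimates them by simulating future residuals, and clips the result.

An *exact sampler* takes a history $r_{1:j}$ and draws $r_{j+1}$ from its conditional law. A *procedure* extends the observed history, or its prefixes, by sampler calls along a tree whose shape is fixed in advance, and performs arithmetic on the results. With an exact sampler, every history of length $j$ in the tree has the law of $r_{1:j}$.

Call an adapted process $X$ *computable* if, for every $\delta$ and $t<N$, a procedure using $\mathrm{poly}(1/\delta)$ operations and exact sampler calls returns $\widehat X_t$ with
$$\mathbb P(\|\widehat X_t-X_t\|>\delta)\le\delta.$$
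The probability is over both the history and the simulation. Theorem 1 rests on two lemmas.

**Lemma 2 (Riccati Evaluation).** *Under Assumptions 1 and 2(b), the process $P$ in (6) is computable.*

**Lemma 3 (Finite-State Sampler).** *Suppose that $(A,C)$ is observable, Assumption 2(a) holds and $\mathbb E\|\eta_1\|^4<\infty$. For $\alpha\in(0,1/2)$, one can construct a recursive approximate sampler whose construction cost, memory, update cost and sampling cost are $\mathrm{poly}(1/\alpha)$. Let $\mathrm{tv}_j$ be the expected total variation distance between its prediction of $r_{j+1}$ and the true one, under the true law of $r_{1:j}$. With probability at least $1-\alpha$ over the construction,*
$$\sum_{j=0}^{T-1}\mathrm{tv}_j\le\alpha T\qquad\text{for every }T. \tag{9}$$

Theorem 1 leads to a solution of the constrained problem.

**Theorem 2 (Feasible Near-Optimal Controls).** *Let Assumptions 1 and 2 hold. Suppose that, for given $\kappa>0$ and $\bar J$, some admissible policy $u^\dagger$ satisfies*
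$$J_0(u^\dagger)\le\bar J,\qquad J_s(u^\dagger)\le\ell_s-\kappa,\qquad J_o(u^\dagger)\le\ell_o-\kappa.$$
*A randomized off-line computation of cost $N\,\mathrm{poly}(1/\delta)$ returns a deterministic controller (7) with the memory, per-step cost and amplitude bounds of Theorem 1. With probability at least $1-\delta$,*
$$J_s(u)\le\ell_s,\qquad J_o(u)\le\ell_o,\qquad J_0(u)\le J^*(\ell)+\delta .$$
*The polynomials may depend on $\ell,\kappa,\bar J$, but not on $N$.*

The policy $u^\dagger$ need not be known. Replacing $\delta$ by $\delta/N$ gives accuracy $\delta$ in the total cost, in time polynomial in $N/\delta$.

When the estimation error is left out of the risk, the moment condition of [3] is enough.

**Proposition 2 (Four Moments).** *Let $\mathscr G^s=\mathscr G^o=\overline{\mathscr F}$. Suppose that Assumption 1 holds with only $Q\succeq0$, that Assumption 2(a) holds, and that $\mathbb E\|\eta_1\|^4<\infty$. For fixed $\mu$, an off-line computation of cost $O(N)+\mathrm{poly}(1/\delta)$ gives a controller that uses $\mathrm{poly}(1/\delta)$ operations per step. With probability at least $1-\delta$, it minimizes $J_0+\mu_sJ_s+\mu_oJ_o$ to within $\delta$.*

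Finally, stability does not depend on the success of the off-line computation.

**Proposition 3 (Stability).** *Every controller returned in Theorem 1 or 2 satisfies $\sup_t\mathbb E[\|x_t\|^p+\|u_t\|^p]\le\mathrm{poly}(1/\delta)$, independently of $N$.*

*Proof.* The recursion $\xi_t=(A+BK^\circ)\xi_{t-1}+d_t+Bv_t$ is exponentially stable, and $\|v_t\|\le\mathrm{poly}(1/\delta)$. Both $d_t$ and $x_{t+1}-\xi_t$ are affine functions of at most $\nu$ noise vectors, with bounded coefficients. Apply Minkowski's inequality. ∎

## 4 An example

Tuning the multipliers of [3] cannot compensate for the omitted estimation error. Take a scalar system with
$$A\ge1,\qquad B=C=Q=R=Q_s=Q_o=1,\qquad x_0=0,\qquad N=2.$$
Let $w_t=s_t+g_t/A$, where $s_t$ is a uniform sign, $g_t$ and $\epsilon_t$ are standard normal, and all are independent. Assumptions 1 and 2 hold. We measure risk with $\mathscr G^s=\mathscr G^o=\mathscr F$.

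**Proposition 4 (Effect of the Estimation Error).** *As $A\to\infty$, the zero policy has $J_s+J_o=O(A^2)$. The policy of [3, Theorem 2], with the exact mmse estimate, has $J_s=\Omega(A^4)$ uniformly over all multipliers.*

*Proof.* Under the zero policy, $x_2=As_1+g_1+w_2$. Hence $x_2^2-A^2$ and $y_2^2-A^2$ are $O(A)$ in $L^2$. The first stage contributes $O(1)$.

By symmetry, the affine terms in the policy of [3] vanish. That policy is $u_0=0$ and $u_1=-\theta A\widehat x$, where $\widehat x=\mathbb E[x_1\mid y_1]$ and $\theta=Q_\mu/(1+Q_\mu)$ for an inflated weight $Q_\mu\ge1$. Thus $\theta\in[1/2,1)$ and
$$(x_2/A)^2=1-2\theta\widehat xs_1+\theta^2\widehat x^2+O_{L^2}(1/A).$$
It follows that
$$A^{-2}\|x_2^2-\mathbb E_1x_2^2\|_{L^2}\ge\|\widehat x\,(s_1-\mathbb E_1s_1)\|_{L^2}-O(1/A).$$
Here $\mathbb E_1s_1=\tanh(y_1/(1+A^{-2}))$ and $\widehat x=\mathbb E_1s_1+O_{L^2}(1/A)$. The square of the norm on the right therefore tends to $\mathbb E[\tanh^2y\,(1-\tanh^2y)]>0$, where $y=s_1+\epsilon_1$. ∎

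Risk levels of order $A^2$ are thus strictly feasible, and Theorem 2 meets them. Every policy of [3] exceeds the state level by a factor of order at least $A^2$.

## 5 Conclusion and future work

Under Assumptions 1 and 2 and strict feasibility, the estimation error can be kept in both risk constraints at a cost polynomial in the inverse accuracy. The resulting controller is feasible with high probability, needs no exact filter, and has a per-step cost independent of the horizon. We have not optimized the exponents or tested the scheme numerically. Our analysis leaves open whether four moments suffice for the output-conditioned risk, and which singular noise laws admit a sampler as in Lemma 3.

## 6 Appendix

### 6.1 Proof of Proposition 1

Put $e^-_{t+1}=x_{t+1}-\xi_t$. Since $\xi_t=Az_t+Bu_t+\bar w$, we have $e_0=0$ and
$$e^-_{t+1}=Ae_t+w_{t+1}-\bar w,\qquad r_{t+1}=Ce^-_{t+1}+\epsilon_{t+1}-\bar\epsilon,\qquad e_{t+1}=e^-_{t+1}-Lr_{t+1}. \tag{10}$$
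These equations do not involve $u$, and they define the residuals for all times. The difference $y_{t+1}-r_{t+1}$ is $\mathscr F_t$-measurable, so $\mathscr F_t=\sigma(r_{1:t})$ by induction. Since $((I-LC)A)^n=0$, the pair $(e_t,r_t)$ depends only on $\eta_{t-n},\dots,\eta_t$. This proves part 1.

Iterating (10) shows that, for $k=1,\dots,n$,
$$r_{t+k}+\sum_{j=1}^{k-1}CA^{k-j}Lr_{t+j}-CA^{k-1}(Ae_t)$$
is linear in the centered noises at times $t+1,\dots,t+k$. Applying a left inverse of the observability matrix proves part 2.

The vector $\chi_t-Ae_t$ is independent of $\overline{\mathscr F}_t$. The binomial formula and induction on the degree therefore express the conditional moments of $Ae_t$, up to order four, as known affine functions of $m_t$.

For part 3, write
$$\|x_{t+1}\|_{Q_s}^2=\|\xi_t\|_{Q_s}^2+(\xi_t,1)^\top g,\qquad g=\big(2Q_se^-_{t+1},\ \|e^-_{t+1}\|^2_{Q_s}\big).$$
Then (5) holds, with values in $[0,\infty]$, for $\Theta_t^s=\mathbb E_t[\operatorname{Cov}(g\mid\mathscr G_t^s)]$.

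If $\mathscr G^s=\mathscr F$, this matrix is $\mathbb E_t[gg^\top]-\mathbb E_tg\,(\mathbb E_tg)^\top$, which is quadratic in $m_t$. If $\mathscr G^s=\overline{\mathscr F}$, the inner covariance is a polynomial of degree at most four in $Ae_t$, so $\Theta^s_t$ is affine in $m_t$.

The output risk is treated in the same way, with $g=(2C^\top Q_o(r_{t+1}+\bar\epsilon),\|r_{t+1}+\bar\epsilon\|_{Q_o}^2)$. Finally, $\Theta_t^0=\mathbb E_t\big[[I\ \ e^-_{t+1}]^\top Q\,[I\ \ e^-_{t+1}]\big]$. ∎

### 6.2 Proof of Lemma 1

The vector $\tilde\xi_t=(\xi_t,1)$ satisfies $\tilde\xi_t=\tilde A_t\tilde\xi_{t-1}+\tilde Bu_t$, where
$$\tilde A_t=\begin{pmatrix}A&d_t\\0&1\end{pmatrix},\qquad \tilde B=\begin{pmatrix}B\\0\end{pmatrix}.$$
Define $\tilde{\mathcal R}$ like $\mathcal R$, with $\tilde B$ in place of $B$. Set $\tilde P_N=0$ and $\tilde P_t=\Theta_t+\mathbb E_t[\tilde A_{t+1}^\top\tilde{\mathcal R}(\tilde P_{t+1})\tilde A_{t+1}]$. These matrices are integrable, because $0\preceq\tilde{\mathcal R}(P)\preceq P$ and products of the $\tilde A_j$ are affine in the $d_j$. Block multiplication shows that the upper blocks of $\tilde P_t$ are $P_t$ and $b_t$.

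Completing the square gives
$$\|u_t\|_R^2+\|\tilde\xi_t\|_{\tilde P_t}^2=\|\tilde A_t\tilde\xi_{t-1}\|^2_{\tilde{\mathcal R}(\tilde P_t)}+\|u_t-K_t\xi_{t-1}-k_t\|_{G_t}^2 .$$
All terms are nonnegative, so we may take conditional expectations backward in time. The Lagrangian equals a finite constant plus
$$\frac1N\sum_t\mathbb E\|u_t-K_t\xi_{t-1}-k_t\|^2_{G_t}.$$
Only the stated policy makes this sum zero. It is square integrable because its Lagrangian is finite and $R\succ0$. ∎

### 6.3 Decay and truncation estimates

#### 6.3.1 Tame processes

Call an adapted process $X$ *tame* if
$$\mathbb E_{t-\nu}\|X_t\|^{p/a}\le c\quad\text{for all }t,$$
where $a$ depends only on $n$. For a family of processes, the constants must be uniform. By Proposition 1 and Jensen's inequality, $d_t$ and $\mathbb E_t\|\chi_t\|^k$ are tame whenever $k$ depends only on $n$.

The inequalities of Hölder, Jensen and Minkowski show that tameness is preserved by sums, products, and powers depending only on $n$. It is also preserved by
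$$X_t\mapsto\mathbb E_tX_{t+j}\quad(\text{uniformly in }j\ge0),\qquad X_t\mapsto\sum_{j\ge0}\rho^j\mathbb E_tX_{t+j}\quad(0<\rho<1).$$
The proofs compose these operations a bounded number of times, and they use finitely many moment orders, each depending only on $n$. We take $p(n)$ large enough for all of them.

Let $Y\ge1$ be tame, and let $k$ depend only on $n$. For every interval $I\subset[t+\nu,\infty)$ and every $H\ge0$,
$$\mathbb E_t\prod_{j\in I}Y_j^k\le c^{|I|},\qquad 
\mathbb E_t\prod_{j=t}^{t+H}Y_j^k\le c^{H}\sum_{i=0}^{\nu-1}\mathbb E_tY_{t+i}^{2k\nu}. \tag{11}$$
For the first bound, split $I$ into residue classes modulo $\nu$ and apply Hölder's inequality. Within each class, remove the factors from last to first, using $\mathbb E_{j-\nu}Y_j^{k\nu}\le c$. For the second, separate the first $\nu$ factors by Cauchy–Schwarz and bound their product by the arithmetic-geometric mean inequality.

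#### 6.3.2 Truncated equations

For $\tau\in[1,\infty]$, define $m_t^\tau$ like $m_t$, but with $\chi_t\mathbf 1_{\{\|\chi_t\|\le\tau\}}$ in place of $\chi_t$. Let $\psi$ be the upper-left block of $\mu_s\Psi^s+\mu_o\Psi^o$, and put
$$\Lambda_t^\tau=Q+[\psi(m_t^\tau)]_+.$$
Then $\Lambda^\infty=\Lambda$, and $\Lambda^\tau$ is tame uniformly in $\tau$. Since $\psi$ is quadratic and the projection is nonexpansive, for $\tau\le\tau'$ and $k\ge0$ we have
$$\|\Lambda_t^\tau\|\le c\tau^8,\qquad 
\|\Lambda_t^\tau-\Lambda_t^{\tau'}\|\le c\,\tau^{-k}\,(1+\mathbb E_t\|\chi_t\|^4)\,\mathbb E_t\|\chi_t\|^{4+k}. \tag{12}$$

Let $P^\tau$ solve the first recursion in (6) with weights $\Lambda^\tau$, and set $P^\tau_t=0$ for $t\ge N$. When only one level is involved, we omit the superscript. For any gain $\widehat K_t$, put $\Delta_t=(\widehat K_t-K_t)^\top G_t(\widehat K_t-K_t)$. Completing the square gives
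$$\widehat K_t^\top R\widehat K_t+(A+B\widehat K_t)^\top P_t(A+B\widehat K_t)=A^\top\mathcal R(P_t)A+\Delta_t . \tag{13}$$

Fix $t$ and a sequence of adapted gains. Let $\widehat\Phi_0=I$ and $\widehat\Phi_j=(A+B\widehat K_{t+j})\widehat\Phi_{j-1}$. For $t+H<N$, define
$$S_H=\sum_{j=0}^H\widehat\Phi_j^\top\Lambda_{t+j}\widehat\Phi_j+\sum_{j=1}^H\widehat\Phi_{j-1}^\top\widehat K_{t+j}^\top R\widehat K_{t+j}\widehat\Phi_{j-1}.$$
Induction on $H$, using (13), gives
$$\mathbb E_tS_H+\mathbb E_t\big[\widehat\Phi_H^\top(P_{t+H}-\Lambda_{t+H})\widehat\Phi_H\big]
=P_t+\sum_{j=1}^H\mathbb E_t\big[\widehat\Phi_{j-1}^\top\Delta_{t+j}\widehat\Phi_{j-1}\big]. \tag{14}$$
The second term vanishes when $t+H=N-1$. In that case $P_t\preceq\mathbb E_tS_H$, with equality for the optimal gains. Taking $\widehat K=K^\circ$ yields
$$\|P_t^\tau\|\le Y_t^\tau:=c\sum_{j\ge0}\rho_0^j\,\mathbb E_t(1+\|\Lambda^\tau_{t+j}\|).$$
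The process $Y^\tau$ is tame uniformly in $\tau$ and does not depend on $N$. We may take $1\le Y^\tau\le c\tau^8$.

**Lemma 4 (Weighted Decay).** *Let $Y\ge1$ be tame, with $Y_t\ge\|P_t^\tau\|$. Suppose that adapted gains satisfy $\Delta_j\preceq(q_0/2)I$ at all times. There are constants $c$ and $\rho\in(0,1)$, independent of the gains, such that for $t+j<N$,*
$$\mathbb E_t\big[Y_{t+j}\|\widehat\Phi_j\|^2\big]\le Z_t\rho^j,\qquad 
\mathbb E_t\|\widehat\Phi_j\|^4\le Z_tc^j,\qquad Z_t=c\sum_{i=0}^{\nu-1}\mathbb E_tY_{t+i}^{6\nu}.$$
*The process $Z$ is tame, and $Z\le c\tau^{48\nu}$ when $Y=Y^\tau$.*

*Proof.* Since $P_j\succeq q_0I$ for $j<N$, identity (13) gives
$$\|A+B\widehat K_j\|^2+\|\widehat K_j\|^2\le cY_j. \tag{15}$$
The fourth-moment bound now follows from (11).

Fix a unit vector $h$ and put $h_j=\widehat\Phi_jh$. Define
$$E^I_j=\mathbb E_t\|h_j\|^2,\qquad E^P_j=\mathbb E_t\|h_j\|^2_{P_{t+j}},\qquad E^Y_j=\mathbb E_t[Y_{t+j}\|h_j\|^2],$$
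with $E^P_{N-t}=0$. These quantities are finite by (11) and (15). From (6) and (13),
$$\tfrac{q_0}2E^I_j\le E^P_j-E^P_{j+1},\qquad E^P_j\le E^Y_j. \tag{16}$$

We next bound $E^Y$ by earlier values of $E^I$. Starting from the right, cut $\{t+1,\dots,t+j\}$ into $\lfloor j/\nu\rfloor$ blocks of length $\nu$ and a remainder. Call a block *bad* if $Y$ exceeds a threshold $M\ge1$ somewhere in it.

Suppose that the last $l$ blocks are bad and the preceding block is good. Put $i=j-(l+1)\nu$. On this event,
$$Y_{t+j}\|h_j\|^2\le M(cM)^\nu M^{-l}\,\|h_i\|^2\prod_{k=t+i+\nu+1}^{t+j}(cY_k^3).$$
Indeed, the good block contributes at most $(cM)^\nu$ by (15). In the product, one power of $Y$ covers the growth over the bad blocks, and a second covers $Y_{t+j}$. The third has product at least $M^l$. When $l=0$, the leading factor $M$ covers $Y_{t+j}$.

By the first bound in (11), the product has $\mathscr F_{t+i}$-conditional expectation at most $c^{l\nu}$, with $c$ independent of $M$. By the second bound in (11), the event that all blocks are bad contributes at most $Z_tc^jM^{-\lfloor j/\nu\rfloor}$. Choosing $M=(4c)^\nu$ and summing over the events gives
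$$E^Y_j\le c\sum_{i=0}^j4^{-(j-i)}E^I_i+cZ_t4^{-j}. \tag{17}$$

For $\theta\in(1,2]$, let $S=\sum_{j<N-t}\theta^jE_j^Y$. Summation by parts in (16) gives
$$\sum_j\theta^jE^I_j\le\frac2{q_0}\big(Y_t+(\theta-1)S\big).$$
Together with (17), this yields $S\le cZ_t+c(\theta-1)S$, with $c$ independent of $\theta$. Choose $\theta$ so that $c(\theta-1)\le1/2$. Then $E^Y_j\le2cZ_t\theta^{-j}$. Sum over an orthonormal basis of vectors $h$ and enlarge the constant in $Z$. ∎

**Lemma 5 (Change of Truncation Level).** *For each $k\ge1$ depending only on $n$, there is a tame process $Z$ such that*
$$\|P_t^\tau-P_t^{\tau'}\|\le\tau^{-k}Z_t\qquad(1\le\tau\le\tau'\le\infty).$$

*Proof.* Use the optimal gains of each level in the problem at the other level. By (14),
$$\|P_t^\tau-P_t^{\tau'}\|\le c\sum_{j<N-t}\mathbb E_t\Big[\big(\|\Phi^\tau_{t,t+j}\|^2+\|\Phi^{\tau'}_{t,t+j}\|^2\big)\|\Lambda^\tau_{t+j}-\Lambda^{\tau'}_{t+j}\|\Big].$$
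At every level, $\|\Lambda^\tau_t\|\le c(1+\mathbb E_t\|\chi_t\|^4)^2$. Hence one tame process dominates all the $Y^\tau$ and the coefficient of $\tau^{-k}$ in (12). Apply Lemma 4 with this process and sum the geometric series. ∎

### 6.4 Proof of Lemma 2

A $(\tau,\zeta)$-*estimator* is a procedure that, for each $t$ and almost every history, returns a symmetric matrix within $\zeta$ of $P_t^\tau$ with conditional probability at least $3/4$. Let $\mathcal C(\tau,\zeta)\ge1$ denote the cost of such an estimator, uniformly in $t$ and $N$.

We can repeat an estimator $O(\log(1/\beta))$ times, take entrywise medians, and apply $[\cdot]_+$. The error is then at most $n\zeta$ with probability at least $1-\beta$. We use this amplification in all inner calls.

The monomials that define $m^\tau_t$ are bounded by $\tau^4$. Sample averaging therefore estimates $\Lambda_t^\tau$ within $\zeta$, with conditional failure probability $\beta$, at cost $c\tau^a\zeta^{-2}\log(2/\beta)$.

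Throughout this proof, $\tau\ge\tau_0$ for a large constant $\tau_0$. This lets us absorb multiplicative constants into powers $\tau^a$.

#### 6.4.1 Sampled value iteration

For an adapted process $X\succeq0$ that vanishes from time $N$ on, put
$$(\mathcal T_\tau X)_t=\Lambda_t^\tau+\mathbb E_t[A^\top\mathcal R(X_{t+1})A]\quad(t<N),$$
and $(\mathcal T_\tau X)_t=0$ otherwise. Then $\mathcal T_\tau P^\tau=P^\tau$.

We have $h^\top\mathcal R(P)h=\min_u(\|u\|_R^2+\|h+Bu\|_P^2)$, and the minimizer satisfies $\|u\|^2\le c\|P\|\|h\|^2$. Exchanging the minimizers for two matrices gives
$$\|\mathcal R(P)-\mathcal R(P')\|\le c(1+\|P\|+\|P'\|)\|P-P'\|.$$
Hence, for processes $X,X'$ bounded by $c\tau^8$,
$$\|(\mathcal T_\tau^\nu X)_t-(\mathcal T_\tau^\nu X')_t\|\le\tau^{a_1}\mathbb E_t\|X_{t+\nu}-X'_{t+\nu}\|, \tag{18}$$
where $a_1$ depends only on $n$.

To estimate $(\mathcal T_\tau X)_t$ within $\zeta$, draw $M=\lceil c\tau^{16}\zeta^{-2}\rceil$ next residuals. At each of them, estimate $X_{t+1}$ within $\zeta/(c\tau^8)$, with failure probability $1/(20M)$. Average the resulting matrices $A^\top\mathcal R(\widehat X_{t+1})A$ and add an estimate of $\Lambda^\tau_t$. Chebyshev's inequality and a union bound give success probability at least $3/4$.

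By iteration, $\mathcal T_\tau^\nu X$ can be estimated within $\zeta$ using $(\tau/\zeta)^a$ operations and calls to an estimator of $X$ with accuracy $\zeta\tau^{-a}$.

The same construction shows that $\mathcal C(\tau_0,\zeta)$ is bounded for each fixed $\zeta$. Indeed, $(\mathcal T_{\tau_0}^{D+1}0)_t$ is the Riccati solution for the horizon $\min(N,t+D+1)$. If this horizon is shorter than $N$, insert its optimal gains in (14) and apply Lemma 4 for the shorter horizon. This gives
$$0\preceq P_t^{\tau_0}-(\mathcal T_{\tau_0}^{D+1}0)_t\preceq c\rho^DI.$$
A tree of constant depth and width therefore suffices.

#### 6.4.2 Sampled policy iteration

We claim that there is $a_*\ge1$, depending only on $n$, such that
$$\mathcal C(\tau,\zeta^{3/2})\le\zeta^{-c}\,\mathcal C(\tau,\zeta)\qquad\text{whenever }\zeta\le\tau^{-a_*}. \tag{19}$$

Take $\rho$ from Lemma 4 with $Y=Y^\tau$. Choose $H=O(\log(1/\zeta))$ with $\rho^H\le\zeta^2$, and reduce it to $N-1-t$ if necessary. Simulate $M$ independent continuations of length $H$.

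At every node, estimate $P_j^\tau$ within $n\zeta$ and $\Lambda_j^\tau$ within $\zeta^2$. Give each estimate failure probability $1/(20M(H+1))$. Set $\widehat K_j=K(\widehat P_j)$, evaluate $S_H$ with the estimated weights, and average over the continuations.

For the analysis, replace every failed inner estimate by its exact value. This changes the output with probability at most $1/10$. The identity
$$K(P')-K(P)=-(R+B^\top P'B)^{-1}B^\top(P'-P)(A+BK(P)) \tag{20}$$
then gives $\|\Delta_j\|\le\tau^a\zeta^2$. This is at most $q_0/2$ when $a_*$ is large enough.

Realize each sampler call as a function of its history and an independent uniform variable. Conditionally on the variables used by the inner estimators, the gains are adapted to the simulated continuation. Thus (14) and Lemma 4 apply.

Three terms contribute to the bias: the sum involving $\Delta_j$, the errors in the weights, and the terminal term in (14). By Lemma 4, their total norm is at most $\tau^a\zeta^2$. Choose $a_*$ so that this is at most $\zeta^{3/2}/2$.

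The fourth-moment bound in Lemma 4 bounds the second moment of each sample by $\tau^ac^{H+1}\le\zeta^{-c}$. By Chebyshev's inequality, $M=\lceil\zeta^{-c}\rceil$ samples make the sampling error at most $\zeta^{3/2}/2$ with probability at least $9/10$. This proves (19).

#### 6.4.3 Continuation in the truncation level

Let $\mathcal C(\tau)=\mathcal C(\tau,\tau^{-a_*})$, and suppose that $\sqrt\tau\ge\tau_0$. Apply Lemma 5 with $k=2(a_1+a_*+1)$. Tameness gives $\mathbb E_tZ_{t+\nu}\le c$. By (18), for almost every history,
$$\|P_t^\tau-(\mathcal T_\tau^\nu P^{\sqrt\tau})_t\|\le c\tau^{a_1-k/2}\le\tfrac12\tau^{-a_*}.$$
In other words, the higher truncation level is needed only for the next $\nu$ steps.

By Section 6.4.1, we can estimate $\mathcal T_\tau^\nu P^{\sqrt\tau}$ within $\tau^{-a_*}/2$ using $\tau^a$ calls to a $(\sqrt\tau,\tau^{-a})$-estimator. That estimator is obtained from a $(\sqrt\tau,(\sqrt\tau)^{-a_*})$-estimator by applying (19) a number of times that depends only on $n$. Consequently,
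$$\mathcal C(\tau)\le\tau^c\,\mathcal C(\sqrt\tau).$$
For $\tau_j=\tau_0^{2^j}$, it follows that
$$\mathcal C(\tau_j)\le\mathcal C(\tau_0)\prod_{i=1}^j\tau_i^c\le\mathcal C(\tau_0)\,\tau_j^{2c}.$$

Finally, Lemma 5 gives $\mathbb E\|P_t-P_t^\tau\|\le c/\tau$. Take the first $\tau_j$ that exceeds a sufficiently large constant times $\delta^{-2}$, so that $\tau_j\le c\delta^{-4}$. Amplify the estimator at this level to failure probability $\delta/2$, and bound the truncation error by Markov's inequality. ∎

### 6.5 Proof of Lemma 3

By (10), $\omega_{t+1}=(e_{t+1},r_{t+1})$ equals $\Gamma e_t$ plus an invertible linear image of the centered noise, for a fixed matrix $\Gamma$. Its conditional density is therefore $\varphi(\cdot-\Gamma e_t)$, where $\varphi$ also satisfies Assumption 2(a). Moreover, $\sup_t\mathbb E\|\omega_t\|^4<\infty$.

For $\beta\in(0,1/2)$, partition $[-1/\beta,1/\beta]^{n+q}$ into equal cubes with side of order $\beta^{1/\gamma}$. Let $[e]$ be the center of the $n$-dimensional cell that contains $e$, and put $[e]=0$ outside the grid. There are $\mathrm{poly}(1/\beta)$ such labels.

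For each label $x$, form a histogram $\varphi_x$ of $\varphi(\cdot-\Gamma x)$ from noise samples, and set it to zero outside the grid. With $\mathrm{poly}(1/\beta)\log(1/\alpha)$ samples, all histograms are within $\beta$ in $L^1$ of the exact cell averages, with probability at least $1-\alpha$. We work on this event. Define probability densities
$$\pi_x=(1-\beta)\varphi_x+\Big(1-(1-\beta)\int\varphi_x\Big)g,\qquad g(\omega)=\prod_i\frac1{2(1+|\omega_i|)^2}.$$
Then $\pi_x\ge\beta g$.

By Assumption 2(a), rounding $e_t$ and averaging over cells each cause an $L^1$ error of at most $c\beta$. By Markov's inequality, the expected mass outside the grid is also at most $c\beta$. Writing $\phi_t=\varphi(\cdot-\Gamma e_t)$, we obtain
$$\mathbb E\int|\phi_t-\pi_{[e_t]}|\le c\beta.$$

For $x\ge1$, we have $x\log x\le(x-1)(1+\log x)$. Put $\vartheta=1+\log_+(\sup\varphi/(\beta g))$. Cauchy–Schwarz then bounds the relative entropy:
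$$\mathbb E\,\mathrm{KL}(\phi_t\,\|\,\pi_{[e_t]})\le\mathbb E\int(\phi_t-\pi_{[e_t]})_+\vartheta
\le\big(c\beta\,\mathbb E\,\vartheta(\omega_{t+1})^2\big)^{1/2}\le c\sqrt\beta\log(1/\beta).$$

Consider the surrogate chain with transition densities $\pi_{[e]}$, started from $e_0=0$. By the chain rule, the relative entropy of the true law of $\omega_{1:T}$ with respect to the surrogate law is at most $cT\sqrt\beta\log(1/\beta)$. Passing to $r_{1:T}$ cannot increase it. A second use of the chain rule, followed by the inequalities of Pinsker and Jensen, gives
$$\frac1T\sum_{j<T}\mathrm{tv}_j\le\big(c\sqrt\beta\log(1/\beta)\big)^{1/2}.$$
Taking $\beta=(\alpha/c)^8$ proves (9).

Under the surrogate, the law of $([e_{t+1}],r_{t+1})$ depends on the past only through $[e_t]$. Bayes' rule updates the conditional probabilities of the labels in $\mathrm{poly}(1/\beta)$ operations. Its denominator is positive because $\pi_x\ge\beta g$. To sample the next residual, draw a label from these probabilities and then draw from its density $\pi_x$. ∎

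### 6.6 Proof of Theorem 1

In this proof $\tau=\infty$. Sample averaging and Chebyshev's inequality show that $m$ is computable. Hence so are $\Theta^i$ and $\lambda$. The process $P$ is computable by Lemma 2.

#### 6.6.1 The affine term

Unrolling (6) gives
$$b_t=\sum_{j=0}^{N-1-t}\mathbb E_t\Big[\Phi_{t,t+j}^\top\big(\lambda_{t+j}+\mathbf 1_{\{j\ge1\}}P_{t+j}d_{t+j}\big)\Big]. \tag{21}$$
Let $Y\ge1$ be a tame majorant of $\|P\|$, $\|\lambda\|$ and $\|d\|$. By Cauchy–Schwarz and Lemma 4, the $j$th term has norm at most $c\rho^{j/2}(Z_t+\mathbb E_tY_{t+j}^4)$. Thus $b$ is tame, and so is $k$. The terms with $j>H$ have total $L^1$ norm at most $c\rho^{H/2}$. Enlarge $Y$ so that it also dominates $\|b\|$.

We need a perturbation bound. On a window $I$ of at most $H+1$ consecutive times, replace $P_j,\lambda_j,b_j$ by values within $\zeta\le1$, keeping the matrices positive semidefinite. By (20) and $G_j\succeq R$, the quantities $K_j$ and $k_j$ change by at most $c\zeta Y_j^a$.

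Now expand differences of products one factor at a time. The sum of the integrands in (21), restricted to $I$, changes by at most
$$\zeta\prod_{j\in I}(cY_j^a). \tag{22}$$
The same holds for (8) restricted to $I$. By (11), the expectation of (22) is at most $\zeta c^{H+1}$.

To compute $b_t$ within $\delta$, truncate (21) at $H=O(\log(1/\delta))$. By (11), the sum of the remaining integrands has second moment at most $c^{H+1}=\mathrm{poly}(1/\delta)$. Average it over $M=\mathrm{poly}(1/\delta)$ simulated continuations. At each node, compute $P$ and $\lambda$ with accuracy and failure probability $\zeta=\delta^2/(Mc^{H+1})$. A union bound, (22), and the inequalities of Markov and Chebyshev show that $b$ is computable.

#### 6.6.2 A norm that controls the cost and the risks

Define
$$W_t=1+\sum_{i\in\{0,s,o\}}\sum_{j\ge0}\rho_0^j\,\mathbb E_t\|\Theta^i_{t+j}\|,\qquad 
\|v\|_*^2=\frac1N\sum_{t<N}\mathbb E[W_t\|v_t\|^2].$$
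The process $W$ is tame. For two policies of the form (7), stability of $A+BK^\circ$ gives
$$\|\xi_t-\xi_t'\|^2\le c\sum_{j=0}^t\rho_0^j\|v_{t-j}-v'_{t-j}\|^2.$$
By (5) and the triangle inequality,
$$|J_i(u)^{1/2}-J_i(u')^{1/2}|+\Big(\frac1N\sum_t\mathbb E\|u_t-u_t'\|^2\Big)^{1/2}\le c\|v-v'\|_* . \tag{23}$$

Let $v^H_t$ be (8) with the sum restricted to $j\ge t-H$. Apply Lemma 4 with a majorant that also dominates the tame process $\mathbb E_t[W_{t+1}\|K_{t+1}-K^\circ\|^2]$. Conditioning first on $\mathscr F_{t-1}$ and then on $\mathscr F_j$ gives
$$\mathbb E\big[W_t\|(K_t-K^\circ)\Phi_{j,t-1}(d_j+Bk_j)\|^2\big]\le\rho^{t-1-j}\,\mathbb E\big[Z_j\|d_j+Bk_j\|^2\big]\le c\rho^{t-j}.$$
Together with (11), this yields
$$\|v^*\|_*\le c,\qquad\|v^*-v^H\|_*^2\le c\rho^H,\qquad\mathbb E[W_t\|v_t^H\|^4]\le c^{H+1}. \tag{24}$$
Comparing with $v'=0$ in (23) also shows that $J_i(u^*)\le c$.

#### 6.6.3 The controller

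Choose $H=O(\log(1/\delta))$ with $\rho^H\le\delta^4$. Let $\zeta\le\delta$ be an inverse polynomial in $1/\delta$, to be fixed below. By (22) and the computability of $P$ and $b$, a procedure of cost $M=\mathrm{poly}(1/\delta)$ estimates $v_t^H$ within $\zeta$, with failure probability at most $\zeta$. We may assume $M\ge H$.

Replace the exact sampler by the sampler of Lemma 3, and couple the two runs maximally at each call until they first differ. Every history in the exact run has the true law. The probability of a difference is therefore at most the sum of $\mathrm{tv}_j$ over all calls.

There are at most $M$ calls, each at a time $j<N+n$ with $|j-t|\le M$. By (9), the probability of a difference, averaged over $t<N$, is at most $M(2M+1)(n+1)\alpha$. Take $\alpha=\zeta/(3M^2(n+1))$. The resulting estimate $\widehat v_t$ satisfies
$$\frac1N\sum_{t<N}\mathbb P(\|\widehat v_t-v_t^H\|>\zeta)\le2\zeta. \tag{25}$$

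Let $v_t$ be the projection of $\widehat v_t$ onto the ball of radius $D=\zeta^{-1/8}$. Then
$$\|v_t-v_t^H\|\le\zeta+2D\,\mathbf 1_{\{\|\widehat v_t-v^H_t\|>\zeta\}}+\|v_t^H\|^2/D. \tag{26}$$
Draw the $\mathrm{poly}(1/\delta)$ uniform variables needed by the procedure once, off-line, and reuse them at every time. Bound (25) remains valid, because it involves only the law at each separate time.

By (24)–(26) and Cauchy–Schwarz, the mean of $\|v-v^H\|_*^2$ over these variables is at most
$$c\big(\zeta^2+D^2\zeta^{1/2}+c^{H+1}D^{-2}\big)\le c^{H+2}\zeta^{1/4}.$$
Choose $\zeta$ to make this at most $\delta^4$. By (24) and Markov's inequality, $\|v-v^*\|_*^2\le c\delta^3$ with probability at least $1-\delta/2$. The construction in Lemma 3 fails with probability at most $\alpha\le\delta/2$. Inequality (23) proves the stated bounds, after rescaling $\delta$ by a constant.

Once the off-line variables are fixed, the controller is deterministic and causal. It stores these variables, the histograms, the clock, $\xi_{t-1}$, and the last $H+1$ residuals and filter states. All its costs are $\mathrm{poly}(1/\delta)$. ∎

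### 6.7 Proof of Theorem 2

Take $\sigma\in(0,\kappa/2]$ and put $\ell'=\ell-(\sigma,\sigma)$. Suppose that a policy $u$ exceeds each level in $\ell'$ by at most $\omega\ge0$. Averaging it with $u^\dagger$, with weight $\omega/(\omega+\kappa/2)$ on $u^\dagger$, gives a policy that is feasible for $\ell'$. By convexity,
$$J^*(\ell')\le J_0(u)+2\omega\bar J/\kappa. \tag{27}$$
In particular, $J^*(\ell')\le J^*(\ell)+2\sigma\bar J/\kappa$.

Set $\bar\mu=1+2\bar J/\kappa$. Let $\{\mu^k\}$ be a grid of mesh $h$ in $[0,\bar\mu]^2$, and write $J_i^k=J_i(u^*(\mu^k))$. These values are bounded by $c$. For every $\mu$ in the box, Lemma 1 applied at the nearest grid point gives
$$\min_k\Big\{J_0^k+\sum_{i\in\{s,o\}}\mu_i(J_i^k-\ell_i')\Big\}\le J^*(\ell')+ch.$$
By the bilinear minimax theorem, some probability vector $\bar\theta$ satisfies
$$\sum_k\bar\theta_kJ_0^k+\bar\mu\,\omega\le J^*(\ell')+ch,\qquad 
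\omega=\sum_{i\in\{s,o\}}\Big(\sum_k\bar\theta_kJ_i^k-\ell_i'\Big)_+ .$$
Applying (27) to $\sum_k\bar\theta_ku^*(\mu^k)$ shows that $\omega\le ch$. Choose $h$ so that $ch=\sigma/2$. Then
$$\sum_k\bar\theta_kJ_0^k\le J^*(\ell')+\sigma/2,\qquad \sum_k\bar\theta_kJ_i^k\le\ell_i-\sigma/2\quad(i=s,o). \tag{28}$$

The grid has $O(\sigma^{-2})$ points. Use Theorem 1 to construct controllers $u^k$ with $|J_i(u^k)-J_i^k|\le\sigma/8$, with total failure probability at most $\delta/2$.

We next estimate each $J_i(u^k)$. Simulate the closed loop up to a uniformly random time $t<N$ and evaluate the integrand in (5). Its second moment is polynomial in $1/\sigma$ and $1/\delta$, because $v^k$ is polynomially bounded and $A+BK^\circ$ is stable.

The matrix $\Theta^i_t$ is computable. The argument for (25), with a finer sampler, estimates it at this random time with any inverse-polynomial error and failure probability. Polynomially many simulations therefore give numbers $\widehat J_i^k$ within $\sigma/8$ of $J_i(u^k)$, simultaneously for all $i,k$, with probability at least $1-\delta/2$. The cost of each simulation is linear in $N$.

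Solve the following linear program over probability vectors $\theta$:
$$\min_\theta\sum_k\theta_k\widehat J_0^k\qquad\text{subject to}\qquad\sum_k\theta_k\widehat J_i^k\le\ell_i-\sigma/4\quad(i=s,o).$$
On the success event, $\bar\theta$ is feasible by (28). An optimal vertex has at most three nonzero weights, so it can be found by enumeration. Return the controller (7) with $v=\sum_k\theta_kv^k$. If the program is infeasible, return $v=0$.

On the success event, convexity gives
$$J_i(u)\le\ell_i-\sigma/8\quad(i=s,o),\qquad J_0(u)\le J^*(\ell')+\sigma\le J^*(\ell)+\bar\mu\sigma .$$
Take $\sigma=\min(\kappa/2,\delta/\bar\mu)$. ∎

### 6.8 Proof of Proposition 2

Given $\overline{\mathscr F}_t$, each conditional variance in (2) is a fixed convex quadratic function of $x_{t+1}-(w_{t+1}-\bar w)$. As in [3, Lemma 1], the Lagrangian is therefore, up to a constant, an ordinary LQ cost. It has a deterministic state weight $Q_\mu\succeq0$ and a deterministic linear term.

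The usual completion of squares writes it as a constant plus
$$\frac1N\sum_t\mathbb E\|u_t-F_tAx_t-l_t\|^2_{G_t}.$$
The coefficients $F_t,l_t,G_t$ are deterministic and can be computed in $O(N)$ operations. Stabilizability bounds the Riccati iterates, and hence $F_t$ and $G_t$, uniformly in $N$.

By Proposition 1, $\mathbb E_t[Ax_t]=Az_t+\mathbb E_t\chi_t$, and the error of this estimate does not depend on the policy. By orthogonality, the excess Lagrangian cost is
$$\frac1N\sum_t\mathbb E\|u_t-F_t(Az_t+\mathbb E_t\chi_t)-l_t\|^2_{G_t}.$$

Use $u_t=F_t(Az_t+\widehat\chi_t)+l_t$, where $\widehat\chi_t$ is a sample mean of simulated values of $\chi_t$, projected onto the ball of radius $\zeta^{-1/8}$. Chebyshev's inequality and the coupling in Section 6.6.3 give (25) for the sample mean, with $\mathbb E_t\chi_t$ in place of $v^H_t$, at cost $\mathrm{poly}(1/\zeta)$.

Since $\mathbb E\|\mathbb E_t\chi_t\|^4\le c$, inequality (26) bounds the time-averaged mean square error of $\widehat\chi_t$ by $c\zeta^{1/4}$. Take $\zeta=(\delta^2/c)^4$, fix the random variables off-line, and apply Markov's inequality. ∎
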